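# The Gödel Trick as a Polynomial-Time Solver for Random $k$-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gödel Trick of Daniele and van Krieken applies gradient ascent to the min–max truth value of a formula after adding noise to its variables. It performs well on random SAT benchmarks, but its running time on random formulas has had no guarantee. We prove one. For every $c<1.278\ldots$ and all large $k$, the Gödel Trick solves random $k$-SAT at clause density $c\,2^k/k$ in polynomial time, with high probability. The result holds with uniform noise, a constant learning rate at least the width of the noise, and a simple initialization that ignores the formula. Without noise, the same method fails at every positive density. To our knowledge, this is the first guarantee at densities of order $2^k/k$ for gradient ascent on a differentiable logic. The density is over thirty times the published bound for WalkSAT, and exceeds the value $2^k/k$ at which WalkSAT is predicted to stall. The proof shows that the noisy gradient performs unit propagation and local backtracking.

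## 1 Introduction

Neurosymbolic systems often replace a formula with a differentiable fuzzy truth value and leave the search for a solution to gradient ascent. One optimizer then handles both the network and the constraints. This raises a basic question: how much reasoning can such an optimizer actually do?

Daniele and van Krieken (2025) studied this question for Gödel logic. They showed that gradient ascent on a formula in conjunctive normal form moves one variable of a violated clause at a time, and that it can cycle between unsatisfying assignments. Their remedy, the *Gödel Trick* (GT), perturbs the variables before each gradient evaluation. On the random 3-SAT benchmarks of SATLIB, uniform noise raises the share of successful runs from 0.9% to 74.5%. Their analysis concerns single steps, and leaves open whether GT escapes local optima efficiently.

We prove that it does on random $k$-SAT. Let $c^*=1.2784\ldots$ be the solution of $c=1+e^{-c}$. Take the learning rate to be at least the width of the noise, and start from a Boolean assignment in which a suitable $\Theta(1/k)$ fraction of the variables is left undecided. For $c<c^*$ and large $k$, GT then finds a solution at density $c\,2^k/k$ in polynomially many steps (Theorem 1).

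The constant has a simple origin. In this regime GT does not flip a variable of a violated clause directly. It first makes the variable undecided. Roughly a Poisson number of other clauses, of mean at most $c$, relied on its old value. If there are none, the flip is completed for free. Otherwise the noise chooses a side with a fair coin. One violated clause therefore gives rise to about $(c+1-e^{-c})/2$ others at most, which is less than one exactly when $c<c^*$.

The proof has three parts: (i) we describe GT exactly as a search over partial assignments (Section 4); (ii) we show that its backtracking stays within a small set of variables, however long it runs (Sections 5–7); (iii) we show that no small set can hold it for more than polynomial time (Section 8).

## 2 Background and notation

A clause is a disjunction of $k$ literals on distinct variables among $v_1,\dots,v_n$. We write $\bar l$ for the negation of a literal $l$. For $x\in\mathbb R^n$, the value $x_l$ is $x_i$ if $l=v_i$ and $-x_i$ if $l=\neg v_i$. The Gödel values of a clause $C$ and a formula $\varphi$ are
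$$
\mathcal G(C;x)=\max_{l\in C}x_l,\qquad \mathcal G(\varphi;x)=\min_{C\in\varphi}\mathcal G(C;x).
$$

At time $t$, GT draws $x_t=\mu_t+\epsilon_t$. If $\mathcal G(\varphi;x_t)>0$, it stops and returns the signs of $x_t$, which satisfy $\varphi$. Otherwise it sets
$$
\mu_{t+1}=\mu_t+\lambda\nabla\mathcal G(\varphi;x_t).
$$
Almost surely, exactly one literal has value $\mathcal G(\varphi;x_t)$. This is the *active literal*, and the update raises it by $\lambda$. Every clause that attains the minimum, called a *minimizer*, contains it. The first minimizer in a fixed ordering is the *active clause*.

We assume that the noise coordinates are i.i.d., symmetric, atomless and supported in $[-\lambda/2,\lambda/2]$. An example is $\mathcal U(-1,1)$ with $\lambda=2$.

Put $N=n/k$. A *random formula of density $c\,2^k/k$* contains each of the $2^k\binom nk$ possible clauses independently with probability
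$$
p=cN\Big/\binom nk .
$$
The *degree* of a variable is the number of clauses in which it occurs. Logarithms are natural. The notation $O(\cdot)$, $o(\cdot)$ and "with high probability" (w.h.p.) refers to $n\to\infty$ with $k$ fixed. A term $o_k(1)$ is arbitrarily small once $k$, and then $n$, is large.

## 3 Related Work

The sparsity of Gödel gradients was observed by van Krieken, Acar and van Harmelen (2022), and connected to local search by Daniele and van Krieken (2025). Other gradient-based solvers optimize a multilinear extension of the formula (Kyrillidis et al. 2020). For that objective, Karalias et al. (2026) give sufficient conditions for convergence from an initialization that favors a solution, with an application to coloring dense graphs.

The closest analysis concerns WalkSAT, by which we mean the walk that flips a random variable of a random violated clause. Coja-Oghlan and Frieze (2014) prove that it succeeds up to density $\frac1{25}2^k/k$. Semerjian and Monasson (2003) predict that it stalls at about $2^k/k$. We borrow two ideas from the former paper: treating first and repeated changes of a variable separately, and using the expansion of small sets of clauses.

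Purpose-built algorithms reach higher densities. For large $k$, the unit clause heuristic succeeds with constant probability up to $\frac e2\,2^k/k$ (Chao and Franco 1990), and we reuse its stability criterion in Lemma 6. A refinement reaches $1.817\cdot2^k/k$ (Frieze and Suen 1996). The algorithm Fix reaches about $2^k\log k/k$ (Coja-Oghlan 2010), and low-degree algorithms fail a constant factor above that (Bresler and Huang 2021).

Local search has also been combined by design with unassigning variables (Prestwich 2000) and with unit propagation (Hirsch and Kojevnikov 2005). In GT, both behaviors arise from the gradient.

## 4 The Gödel Trick as search over partial assignments

In this section we describe a single step. Let $\mu_t\in\{-\lambda,0,\lambda\}^n$. A literal is *true*, *undecided* or *false* if its unperturbed value is $\lambda$, $0$ or $-\lambda$, respectively.

**Definition 1.** A clause is *open* if it has no true literal. An open clause is a *conflict* if it has no undecided literal, and a *unit on $l$* if $l$ is its only undecided literal.

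**Lemma 1.** *Almost surely $\mu_{t+1}\in\{-\lambda,0,\lambda\}^n$, and the step has one of two forms.*

*(a) If there is a conflict, the active clause is a conflict and the active literal becomes undecided. We call this a* release. *Given that a particular conflict is the only minimizer, the active literal is uniform among its literals.*

*(b) Otherwise, either GT stops, or the active clause is open and one of its undecided literals becomes true. We call this an* assignment.

*Proof.* After perturbation, false literals lie below $-\lambda/2$, true literals lie above $\lambda/2$, and undecided literals lie in between. This gives the two forms.

The perturbed values of the false literals are i.i.d. Permuting them within a conflict $C$ preserves the value of $C$ and the set of literals of at most that value. It therefore preserves the event that $C$ is the only minimizer, which gives uniformity. ∎

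Releases create no conflicts. We call the releases before the first assignment of the run the *opening phase*, and each later maximal sequence of releases a *burst*. All conflicts in a burst contain the variable that was just assigned, which we call the *center*.

Let $F$ be the distribution function of the noise. The *rank* of an undecided literal $l$ is $F(x_l)$. Ranks are uniform on $[0,1]$, and independent across variables.

**Lemma 2.** *Suppose there is no conflict and some clause is a unit on $l$. Let $\pi_{l'}$ be the probability that the next step assigns $l'$. Then*

*(a) $\pi_{\bar l}\le\pi_l$;  (b) $\pi_{l'}\le2\pi_l$ for every $l'$;  (c) $\pi_l\ge1/(2n)$.*

*Proof.* (a) Let $\theta$ be the minimum of $0$ and the values of the clauses that avoid the variable of $l$. If $x_l<\theta$, then $l$ is assigned: the unit has value $x_l$, and no clause containing $l$ or $\bar l$ has a smaller value. The literal $\bar l$ can be assigned only if $x_{\bar l}<\theta$. These two events have equal probability.

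(b) We may assume that $l'$ is undecided and on another variable. Define $\theta$ from the clauses that avoid both variables, and let $u=F(\theta)\le1/2$. Given $\theta$, the literal $l'$ is assigned with probability at most $u$. The literal $l$ is assigned whenever $x_l<\min(\theta,-|x_{l'}|)$, which has probability $\int_0^u(1-2y)\,dy\ge u/2$.

(c) The literal $l$ is assigned whenever it has the lowest rank of all undecided literals. ∎

The noise is essential, as the next result shows.

**Proposition 1.** *Fix $k\ge2$ and $c>0$, and let $\mu_0\in\{-\lambda,0,\lambda\}^n$ have at least $n/2$ nonzero coordinates. Run gradient ascent without noise, breaking ties within a clause toward the variable of least index. Then w.h.p. $\mathcal G(\varphi;\mu_t)\le0$ for all $t$.*

*Proof.* Consider two clauses that form a connected component of $\varphi$ and share only one variable $v$, with opposite signs. Require that $v$ has the least index in both, and that all their other literals are initially false. The expected number of such components is $\Theta(n)$ and the variance is $O(n)$, so one exists w.h.p. Within it, only $v$ is ever updated, and one of the two clauses always has nonpositive value. ∎

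## 5 Exposing the random formula

We now fix the parameters and collect the probabilistic tools. We may assume $1\le c<c^*$, since the proofs below use only that each clause has probability *at most* $p$. Choose $\kappa$, $\eta$ and $K\ge1$ such that
$$
\max\{1+c-e^{-c},\,1+c/e\}<2\kappa<2,\qquad \eta=\frac{1-\kappa}{3000},
$$
$$
c(1+2d)e^{-d}\le\eta^2/2\quad\text{for all }d\ge K.
$$
Let $k$ be sufficiently large. Fix any $\mu_0\in\{-\lambda,0,\lambda\}^n$ with between $KN$ and $2KN$ zeros. We repeatedly use the estimate
$$
p\binom{n\pm dN}{k-j}=(1+o_k(1))\,c\,e^{\pm d}N^{1-j}\qquad(0\le d\le3K,\ \ j=0,1,2).\tag{1}
$$

A *chain of length $j$* consists of distinct clauses $C_0,\dots,C_j$ and $j$ distinct variables, the $i$-th of which occurs in both $C_{i-1}$ and $C_i$. Let $D(C)$ be the sum of the degrees of the variables of $C$.

**Lemma 3.** *The following hold w.h.p.*

- *(S1) There are $O(n)$ clauses, all degrees are at most $\log n$, and at most $\log n$ pairs of clauses share two or more variables.*
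- *(S2) Every family $\mathcal Y$ of clauses that covers at most $3KN$ variables covers at least $0.9k|\mathcal Y|$ variables.*
- *(S3) Every chain of length at most $\log n$ satisfies $\sum_iD(C_i)\log D(C_i)=O(\log n)$.*

*Proof.* For (S1), the degrees are binomial with bounded mean, and the expected number of such pairs is $O(1)$.

If (S2) fails, some set of $s\le3KN$ variables contains $y=\lceil s/(0.9k)\rceil$ clauses. For a given $s$, this has probability at most
$$
\binom ns\left(\frac{e\,2^{k+1}N(s/n)^k}{y}\right)^{y}\le\left((2e)^{k+1}(s/n)^{0.1k-1}\right)^y\le(s/n)^{s/20}.
$$
The sum over $s$ is $o(1)$.

For (S3), the expected number of chains of length $j\le\log n$ on $(k-1)(j+1)+1-z$ variables is at most $n^{O(1)}(O(\log^2n)/n)^z$. Hence w.h.p. every such chain has $z=O(1)$, and each variable lies in at most $z+2$ of its clauses.

Now condition on the presence of one chain, and fix a large constant $b$. With probability $1-n^{-b}$, only $O(1)$ other clauses contain two or more of its variables. The clauses containing exactly one contribute independent binomial amounts $X_v$, of bounded mean, to the degrees. Since $\mathbb E\exp(\frac12X_v\log(1+X_v))=O(1)$, Markov's inequality gives $\sum_vX_v\log(1+X_v)=O(\log n)$ with probability $1-n^{-b}$. A union bound over chains completes the proof. ∎

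The next bound is standard. It holds over an unbounded time horizon, which matters because we do not yet know the length of the run.

**Lemma 4.** *Let $\xi_t\in[0,n^{1/6}]$ be adapted random variables with conditional means $m_t$. With probability at least $1-2\exp(-n^{1/6})$, for all $T$,*
$$
\Big|\sum_{t\le T}(\xi_t-m_t)\Big|\le n^{-1/3}\sum_{t\le T}m_t+n^{2/3}.
$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes
$$
\exp\Big(n^{-1/2}\sum_{t\le T}\big(\pm(\xi_t-m_t)-n^{-1/3}m_t\big)\Big)
$$
are supermartingales. Apply the maximal inequality. ∎

We call $\sum_t m_t$ the *compensator* of $\sum_t\xi_t$. If either sum is $O(n)$, they differ by $O(n^{2/3})$.

Each gradient depends on the whole formula, but it can be computed while uncovering only one clause. Call a clause *hidden* at time $t$ if it has not been active at any earlier step.

**Lemma 5.** *For each $t$, let $\mathcal S_t$ be a set of possible clauses determined by $\mu_0,\dots,\mu_t$. With probability at least $1-2\exp(-n^{1/6})$, the number of clauses of $\varphi$ that lie in $\mathcal S_t$ at some time $t$ at which they are hidden is at most*
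$$
(1+n^{-1/3})\,p\sum_t|\mathcal S_t|+n^{2/3}.
$$

*Proof.* Reveal all the noise and simulate the run by membership queries to $\varphi$, never repeating a query. At time $t$, first query the members of $\mathcal S_t$. Then scan the possible clauses of negative value at $x_t$ in increasing order of value, breaking ties by the fixed ordering, until a clause of $\varphi$ is met. This is the active clause. If none is met, GT stops.

The scans discover only active clauses. Thus every clause counted in the statement is discovered by a query of the first kind. Each such query succeeds with conditional probability at most $p$, and Lemma 4 applies. ∎

We apply Lemmas 4 and 5 polynomially many times. From now on we assume (S1)–(S3) and all the resulting bounds. When an increment is bounded only through (S1), we cap it at $n^{1/6}$, which has no effect if (S1) holds. Estimates based on Lemmas 1 and 2 are taken over the noise, with $\varphi$ fixed.

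## 6 Repeated releases are rare

In this section we show that few variables become undecided more than once, and that they affect few steps of the other variables.

**Definition 2.** Let $A$ be the set of variables that have been undecided at some time so far.

- A release is *fresh* if its variable was outside $A$. The literal that was true before it is its *old literal*.
- Any other release makes its variable *wild* from then on. A clause is *tame* as long as it has no wild variable.
- An assignment of a variable that is not wild is a *first assignment*.

Each variable has at most one fresh release and one first assignment. The definitions also give the following fact.

> **(T)** If an open clause gains a true literal, it cannot be open again while tame. In particular, a tame open clause has previously been active only in fresh releases.

Throughout Sections 6 and 7, we cut the run if it completes $U=\lfloor\eta N\rfloor$ fresh releases. Hence $|A|\le3KN$. A quantity is *negligible* if it is at most $k^{-\gamma}N$ for all large $k$, for some absolute constant $\gamma>0$.

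**Proposition 2.** *The number of wild variables is negligible. So is the number of fresh releases and first assignments whose active clause is not tame.*

*Proof.* Let $\mathcal R$ be the set of clauses of $\varphi$ each of whose literals has been false or undecided at some time. It contains every open clause. It grows only at fresh releases, by clauses containing the old literal. We can simulate the run by querying each possible clause at the moment it qualifies for $\mathcal R$.

Let $B$ denote constants that depend only on $K$. At most $n+3KN$ literals ever qualify. By (1), the queried clauses containing $j\le2$ given literals have total probability at most $BN^{1-j}$. In particular, $|\mathcal R|\le BN$.

For $C\in\mathcal R$, let $n_C$ be the number of its variables in $A$. These quantities only grow, and we mean their final values unless a time is specified.

**Step 1: degrees.** Put $J=\lceil\log k\rceil$ and $\Delta=J^2$. Call $C\in\mathcal R$ *bad* if $n_C>\Delta$ when it joined $\mathcal R$, or once one of its variables lies in more than $\Delta$ clauses of $\mathcal R$.

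The number of clauses of the first kind has compensator at most
$$
p\binom{6KN}{\Delta}\binom{n+3KN}{k-\Delta}\le\frac{BN(6K)^\Delta}{\Delta!}.
$$
For the second kind, let $g_v$ be the degree of $v$ in $\mathcal R$, and let $M_j=\sum_v\binom{g_v}j$. A successful query of $C$ increases $M_j$ by $\sum_{v\in C}\binom{g_v}{j-1}$. So the compensator of $M_j$ is at most $BM_{j-1}$, and induction from $M_0=n$ gives $M_J\le(2B)^Jn$. Therefore
$$
\sum_{v:\,g_v>\Delta}g_v\le\Delta M_J\Big/\binom\Delta J\le\Delta(2B/J)^Jn .
$$
For large $k$, at most $N/k^2$ clauses are bad. It follows that, for every set $S$ of variables,
$$
\sum_{C\in\mathcal R}n_C\le B\Delta N,\qquad \#\{C\in\mathcal R: C\text{ meets }S\}\le\Delta|S|+N/k^2.\tag{2}
$$

**Step 2: releases by one clause.** Fix a positive integer $r\le\sqrt k$. Call a fresh release *surplus* if its active clause has already made $r$ fresh releases. We bound their number $H$.

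Number the fresh releases in order, and call two of them *near* if their numbers differ by at most $N/\sqrt r$. There are at most $N^2/\sqrt r$ near pairs. Hence at most $BN/\sqrt r$ near pairs have both old literals in a common clause of $\mathcal R$.

At each fresh release, no clause joins $\mathcal R$ with conditional probability at least $e^{-B}$. Consider a release where this happens and which belongs to none of the pairs just counted. Let $C$ be its active clause. Its old literal occurs in no open clause, and so cannot be assigned, until after a fresh release that is not near it. Until then $C$ cannot be a conflict.

Thus each clause makes at most $1+\sqrt r$ releases of this kind. At most $N/r$ clauses make surplus releases, so
$$
e^{-B}H\le BN/\sqrt r+(1+\sqrt r)N/r+o(n).
$$
After enlarging $B$, we obtain $H\le BN/\sqrt r$.

**Step 3: ties.** We show that only $o(n)$ fresh releases have several minimizers. In a burst, two minimizers would share both the center and the released variable. By (S1), this happens at most $k\log n$ times.

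In the opening phase, suppose that there are $M\ge\sqrt n$ conflicts. Transform the values of the false literals to be uniform on $[0,1]$, and define $u$ by $u^k=k\log^2n/M$. At least $M/(k\log n)$ conflicts are pairwise disjoint, so with probability at least $1-1/n$ some conflict has value below $u$. A tie then requires two intersecting conflicts with values below $u$. This has probability at most $Mk\log n\cdot u^{k+1}=o(1)$. Once $M<\sqrt n$, the phase ends within $\sqrt n$ steps.

**Step 4: small families of clauses.** We prove that
$$
\text{if }\mathcal X\subseteq\mathcal R\text{ has negligible size, then }\sum_{C\in\mathcal X}n_C\text{ is negligible.}\tag{3}
$$

Call a fresh release *regular* if it is not surplus, its active clause $C'$ is the only minimizer, and $n_{C'}\le k/2$ beforehand. By (2), at most $B\Delta N/k$ clauses ever violate the last condition. By Steps 2 and 3, the number of irregular fresh releases is at most
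$$
H+rB\Delta N/k+o(n)\le B\Delta N/\sqrt r .
$$

Let $h_C$ count the regular releases of variables of $C$ that occur while $C$ is in $\mathcal R$ and not bad. Then $\sum_Ch_C\le\Delta N$. Given that $C'$ makes a regular release, Lemma 1(a) shows that each of its variables is released with probability at most $2/k$.

Each $C'$ makes at most $r$ regular releases, and the variables of a clause that is not bad have total degree at most $k\Delta$ in $\mathcal R$. So the compensator of $h_C$ is at most $2r\Delta$. The compensator of $\sum_Ch_C^2$ is then at most $2r\Delta\sum_C(2h_C+1)$, which gives
$$
\sum_Ch_C^2\le Br\Delta^2N .
$$

If $C$ never becomes bad, then $n_C$ is at most $\Delta+h_C$ plus the number of irregular fresh releases of its variables. Each release affects at most $\Delta$ such clauses. For $|\mathcal X|\le N/r^2$, the Cauchy–Schwarz inequality therefore yields
$$
\sum_{C\in\mathcal X}n_C\le\frac Nk+\frac{\Delta N}{r^2}+\frac{B\Delta N}{\sqrt r}+\frac{B\Delta^2N}{\sqrt r}.
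$$
Taking $r$ to be a small power of $k$ proves (3).

**Step 5: wild variables.** By (2), the clauses that are bad or have $n_C>\sqrt k$ are negligible in number. Let $S$ be the set of their variables in $A$. It has negligible size by (3). By (2) and (3), so does the set of variables of $A$ that share a clause of $\mathcal R$ with a member of $S$. This set contains every variable made wild in a burst with center in $S$.

No variable becomes wild in the opening phase. In a burst with center outside $S$, there are at most $\Delta$ conflicts, each with at most $\sqrt k$ variables in $A$. In any such state, a release can fail to be fresh only if the highest literal of some conflict lies on $A$. This has probability at most $\Delta/\sqrt k$. There are at most $N$ fresh releases, so these states produce at most $2\Delta N/\sqrt k+o(n)$ other releases.

Hence the number of wild variables is negligible. By (2) and (3), so is the sum of $n_C$ over the clauses of $\mathcal R$ that are not tame. Such a clause is active in at most $2n_C$ fresh releases and first assignments. ∎

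## 7 Conflicts do not spread

We now show that the run never reaches the cut. Suppose for contradiction that it completes $U$ fresh releases. We take $k$ large enough that both quantities in Proposition 2 are at most $\eta^2N$.

Call a clause *short* if it is a unit or a conflict. A *spell* of a clause is a maximal time interval in which it is short. For a tame clause, a spell begins at time $0$, at a fresh release that makes it a unit on the old literal, or at a first assignment.

Lemma 5 and (1) give four bounds, where $dN$ denotes the current number of undecided variables.

- **(E1)** At most $\eta^2N$ clauses are short at time $0$. Their expected number is $(1+o_k(1))\,c(1+2d)e^{-d}N$, and $d\ge K$.
- **(E2)** At most $1.3\,U$ clauses begin a spell at a fresh release. Each release contributes at most $ce^{-d}+o_k(1)$ in expectation.
- **(E3)** Over any $L$ consecutive first assignments, at most $0.95L+O(n^{2/3})$ hidden clauses begin a spell. Each assignment contributes at most $2cde^{-d}+o_k(1)$, and $2c/e<0.941$.
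- **(E4)** Over any $L$ consecutive first assignments, at most $L^2/N+O(n^{2/3})$ clauses begin a spell at one of them and become a conflict, while still hidden, at another. Each pair of assignments contributes at most $p\binom n{k-2}\le2/N$.

The next lemma expresses the effect of unit propagation: units created by assignments are rarely falsified.

**Lemma 6.** *At most $2501\eta^2N$ clauses become conflicts, while hidden and tame, during a spell that began at an assignment.*

*Proof.* Call a time *calm* if at most $n^{0.8}$ clauses are short, hidden and tame.

Consider a time that is not calm and has no conflict. By (S1), there are units on at least $n^{0.8}/\log n$ variables that are not wild. By Lemma 2(c), the step is a first assignment with probability at least $n^{-0.2}/(2\log n)$.

The active clause at such a time can fail to be a unit only in two cases. Either no literal with a unit on it has rank below $n^{-3/4}$, or some clause has two undecided literals of rank below $n^{-3/4}$. Together these have probability $O(n^{-1/2})$. There are at most $n$ first assignments. Comparing compensators, only $o(n)$ assignments at times that are not calm have an active clause that is not a unit.

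Mark every $\lceil n^{0.9}\rceil$-th first assignment. As *checkpoints*, take the start and end of the run, and the nearest calm times before and after each marked step, where they exist. They divide the run into $O(n^{0.1})$ periods. Call a period *busy* if it contains a marked step. A busy period has no calm time in its interior. Every other period contains at most $n^{0.9}$ first assignments.

Let $L$ be the total number of first assignments in busy periods. Discard the first step of each period, the $o(n)$ exceptions above, and the at most $\eta^2N$ steps whose active clause is not tame. By (T), the remaining active clauses are distinct tame units, and at most $U$ of them have been active before.

The others are hidden. If the spell of one began at an assignment before its period, it is among the $n^{0.8}$ clauses counted at a calm checkpoint. The remaining spells are covered by (E1)–(E3). Therefore
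$$
L\le\eta^2N+U+\eta^2N+1.3\,U+0.95L+o(n),
$$
which gives $L\le50\eta N$.

Now consider a clause counted in the statement. If its spell began in an earlier period than its conflict, it is counted at a calm checkpoint. There are $O(n^{0.9})$ such clauses. For the others, apply (E4) to each period. Busy periods contribute at most $L^2/N+o(n)\le2500\eta^2N+o(n)$, and the remaining periods contribute $o(n)$. ∎

We next count the conflicts caused directly by releases.

**Definition 3.** A fresh release is *safe* if, just after it, at most $N$ variables are undecided and no open clause contains its old literal. A fresh release places a *threat* on every unit on its old literal. Unless it is safe, it also places a threat on its active clause. A threat is *realized* if its clause becomes a conflict before gaining a true literal, and *cancelled* if it gains a true literal first.

**Lemma 7.** *At most $\kappa U+o(n)$ threats are realized.*

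*Proof.* Expose the formula as in Proposition 2. At a fresh release, no clause containing the old literal has yet been queried. If the release leaves $dN$ variables undecided, then by (1) the conditional expected number of new threats is at most
$$
ce^{-d}+1-\mathbf 1_{\{d\le1\}}\exp(-ce^{d})+o_k(1).
$$
For $d>1$, the main term is at most $1+c/e$. On $[0,1]$, its derivative is
$$
-ce^{-d}+ce^d\exp(-ce^d)\le-c/e+1/e\le0,
$$
so it is at most its value $1+c-e^{-c}$ at zero. Hence at most $2\kappa U+o(n)$ threats are placed.

Now fix $\varphi$. A clause carries at most one pending threat, so a step realizes or cancels at most $\log n$ threats. A threat can be realized only when its clause is a unit on some $l$ and the step assigns $\bar l$. By Lemma 2(a), that step is at least as likely to cancel it. By Lemma 4, the realized threats outnumber the cancelled ones by at most $o(n)$. ∎

**Proposition 3.** *W.h.p., the entire run makes fewer than $U$ fresh releases. In particular, $|A|\le3KN$ at all times.*

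*Proof.* We charge each of the $U$ supposed fresh releases according to its active clause $C$, which is a conflict.

**Case 1: $C$ is not tame.** These releases are covered by Proposition 2.

**Case 2: $C$ is tame and hidden.** This occurs at most once for each clause. If its current spell began at time $0$, it is counted in (E1). If the spell began at an assignment, it is counted in Lemma 6. If it began at a release, we charge the threat placed on $C$ at that release, which has been realized.

**Case 3: $C$ is tame and has been active before.** By (T), its last activity was a fresh release, and it has stayed open since. If that release was not safe, we charge the threat it placed on $C$, which has been realized.

Suppose that release was safe. Since $C$ is a conflict again, the old literal has received a first assignment, with some active clause $C'$. We charge that assignment. If $C'$ was not tame at the time, the assignment is covered by Proposition 2.

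Otherwise, note that $C'$ was not open just after the safe release, so it became open at a later fresh release. At that moment it was hidden and contained two old literals, and at most $N+U+\eta^2N\le2N$ variables were undecided. By Lemma 5 and (1), the number of such clauses is at most
$$
U^2\,p\binom{n+2N}{k-2}+o(n)\le10\eta^2N .
$$
By (T), each is active in at most one assignment while tame.

No threat or assignment is charged twice. Adding the bounds gives
$$
U\le\kappa U+(1+1+2501+10)\,\eta^2N+o(n).
$$
This is impossible, because $(1-\kappa)U=3000\eta^2N-O(1)$. ∎

## 8 Escaping local optima in polynomial time

Proposition 3 leaves open the possibility that GT cycles among wild variables for a very long time. We show that any such cycle would have to spread beyond $A$.

At a given time, let $b(C)$ be the number of bursts so far in which $C$ was a conflict. Writing $D=D(C)$, put
$$
q(C)=\frac{(kD)^{-kD}}{4kD},\qquad w(C)=\frac{4D}{q(C)} .
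$$

**Lemma 8.** *The following holds at all times. If $b(C)\ge n\,w(C)$, then for every $l\in C$ the variable of $l$ is in $A$, and some clause $C'\ni\bar l$ has $b(C')\ge b(C)/w(C)$.*

*Proof.* Fix $\varphi$, $C$ and $l$. Each burst in which $C$ is a conflict starts a *trial*. The trial fails if either of two requirements is violated:

1. The burst first releases $l$, and afterwards releases only variables outside $C$.
2. The next assignment on a variable of a clause meeting $C$, if there is one, assigns $l$.

All conflicts in the burst contain its center, which is a variable of $C$. So there are at most $D$ conflicts, with at most $kD$ literals in total, and the burst has at most $D$ steps. In each step, any given literal of a conflict is active with probability at least $(kD)^{-k}$. Indeed, it suffices that the literals of that conflict take the $k$ lowest of these values in a prescribed order. Every conflict other than $C$ has a variable outside $C$. Thus the first requirement holds with probability at least $(kD)^{-kD}$.

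The clause $C$ is then a unit on $l$. It remains one until an assignment as in the second requirement occurs, because other assignments create only conflicts disjoint from $C$. At most $2kD$ literals are concerned. By Lemma 2(b), given that one of them is assigned, it is $l$ with probability at least $1/(4kD)$.

Each trial is therefore decided before the next one starts, and fails with conditional probability at most $1-q(C)$. Every trial that does not fail, except possibly the last, assigns $l$. Since $q(C)b(C)\ge n$, Lemma 4 shows that $l$ has been assigned at least $q(C)b(C)/3$ times.

Between two of these assignments, a conflict containing $\bar l$ releases the variable. At most $D$ clauses contain $\bar l$, so one of them was a conflict in at least $q(C)b(C)/(4D)$ bursts. ∎

**Theorem 1.** *Let $c^*=1.2784\ldots$ solve $c=1+e^{-c}$. For every $c<c^*$ there are $K$ and $k_0$ such that, for every $k\ge k_0$, there is a constant $a$ with the following property.*

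*Let $\lambda>0$, and let the noise be i.i.d., symmetric, atomless and supported in $[-\lambda/2,\lambda/2]$. Fix any $\mu_0\in\{-\lambda,0,\lambda\}^n$ with between $Kn/k$ and $2Kn/k$ zeros. Then, on a random $k$-CNF formula of density $c\,2^k/k$, the Gödel Trick w.h.p. returns a satisfying assignment within $n^a$ steps.*

*Proof.* We have $\log w(C)=O(D(C)\log D(C))$. By (S3), there is a constant $a'$ such that $\prod_iw(C_i)\le n^{a'}$ along every chain of length at most $\log n$.

Suppose that $b(C_0)\ge n^{a'+1}$ for some clause at some time. Put $\mathcal Y_0=\{C_0\}$. To obtain $\mathcal Y_{j+1}$, take each variable that occurs in exactly one clause of $\mathcal Y_j$, and add to $\mathcal Y_j$ the clause that Lemma 8 supplies for that occurrence.

Each added clause lies outside $\mathcal Y_j$, and no variable is used in two rounds. So every $C\in\mathcal Y_j$ ends a chain of length at most $j$ from $C_0$. For $j\le\log n$, induction along this chain gives $b(C)\ge n\,w(C)$. Hence the construction can continue, and all variables of $\mathcal Y_j$ lie in $A$.

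By Proposition 3, (S2) applies to these families. At most $0.1k|\mathcal Y_j|$ variables occur more than once in $\mathcal Y_j$, and at least $0.8k|\mathcal Y_j|$ occur exactly once. The latter all occur more than once in $\mathcal Y_{j+1}$, so
$$
|\mathcal Y_{j+1}|\ge8|\mathcal Y_j| .
$$
At $j=\lfloor\log n\rfloor$ this gives more than $n^2/8$ clauses, contradicting (S1).

Thus $b(C)<n^{a'+1}$ for every clause at all times. A clause is active at most once in each burst, and at most once in the opening phase. So there are $O(n^{a'+2})$ releases. The number of assignments exceeds the number of releases by at most $n$. Hence GT stops within $n^{a'+3}$ steps, and it stops only at a satisfying assignment. ∎

The theorem also covers the logistic noise considered by Daniele and van Krieken, at the price of a logarithmic learning rate.

**Corollary 1.1.** *The conclusion of Theorem 1 holds for standard logistic noise if $\lambda\ge2(a+2)\log n$.*

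*Proof.* With probability at least $1-2/n$, all $n^{a+1}$ noise values used in the first $n^a$ steps lie in $[-\lambda/2,\lambda/2]$. Conditioned on this event, they satisfy the assumptions of Theorem 1. None of our estimates depends on $\lambda$ or on the noise distribution. ∎

**Remark 1.** Theorem 1 also holds for a uniformly random formula with exactly $\lfloor c\,2^kn/k\rfloor$ clauses. Properties (S1)–(S3) hold w.h.p. at a slightly larger density and survive the deletion of clauses. All other failure events have probability $\exp(-n^{\Omega(1)})$, and conditioning on the number of clauses costs a factor $O(\sqrt n)$.

## 9 Conclusions and Future Work

We proved that noisy gradient ascent on Gödel logic solves random $k$-SAT in polynomial time at densities up to $1.278\cdot2^k/k$, whereas its noiseless version fails at every positive density. The noise has two roles. When many clauses are units, it directs the gradient to them. When a clause is falsified, it spreads the backtracking over the variables of that clause. Together, these effects take GT past the density at which a plain random walk is predicted to stall.

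We do not know the true threshold of GT. It is open whether smaller learning rates or momentum let it reach the order $2^k\log k/k$, and whether the running time in Theorem 1 is in fact close to linear.

### 9.1 Limitations

The result is asymptotic in $k$, so it does not cover the 3-SAT benchmarks that motivated it. The exponent $a$ depends on $k$ and is large. The proof needs a learning rate at least as large as the width of the noise, and an initialization with a $\Theta(1/k)$ fraction of undecided variables. It does not cover a start at the origin, or truth values produced by a neural network.
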